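# A SHORT COUPLING PROOF AND A CORRECTION FOR THE CONVERGENCE THEOREM OF TOTAL VARIATION POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Total variation policy optimization (TVPO) is an independent learning rule for cooperative multi-agent reinforcement learning (MARL). Its main theorem asserts monotonic improvement and convergence in every cooperative Markov game. We show that this theorem is false as stated: for any number $N\ge2$ of agents and any discount factor, values and policies can oscillate forever. We then give a short proof of a corrected theorem, which compares the penalty coefficient with a constant measuring how much the agents interfere with one another. Monotonic improvement follows from one expectation under a coupling, and convergence from a telescoping sum. The threshold for both is sharp. With an explicit additional margin, we recover every original conclusion at the original coefficient.

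## 1 INTRODUCTION

In fully decentralized cooperative MARL, agents share a reward but revise their policies separately and simultaneously. Changes that help one at a time may hurt when made together. TVPO (Su & Lu, 2025) counters this by charging each agent $\omega$ times the total variation distance it moves. Theorem 4.6 of that paper states that $\omega=(N-1)M/N$, where $M=2r_{\max}/(1-\gamma)$, ensures monotonic improvement and convergence. (We refer throughout to the anonymous submitted version, which we have not compared with the journal text.)

**That statement cannot be proved at full strength, because it is false.** Proposition 4.1 gives a counterexample for every $\omega<M$. For $\omega\ge M$, on the other hand, not moving is always optimal. A useful guarantee must therefore depend on the game.

We prove such a guarantee using an **interference constant** $\kappa\in[0,M]$. Values improve if $\omega\ge\kappa$, and policies converge if $\omega>\kappa$. At the original coefficient, all the original conclusions hold whenever $\kappa<(1-\gamma/N)\,\omega$. This includes the game that Su and Lu use to exhibit a nontrivial update.

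The proof of improvement and convergence needs no auxiliary value function and no agent-by-agent expansion of the joint policy. The auxiliary function enters only in the inequalities that mention it. No lemma of Su and Lu is assumed.

## 2 RELATED WORK

**Fully Decentralized Learning.** DPO (Su & Lu, 2022) and TVPO bound the joint improvement from below by the *average* of the individual improvements, minus a penalty. The TVPO argument combines an expansion of product policies, an improvement result for an auxiliary value function, and a comparison of that function with the true value. The survey of Jiang et al. (2024) restates the monotonicity claim. We know of no other proof and no earlier correction.

**Simultaneous Updates.** It is well known that simultaneous best responses can enter a two-cycle; see Ashkenazi-Golan et al. (2025). Our counterexample is such a cycle, with gains large enough to pay the penalty. Known remedies include sequential updates (Kuba et al., 2021) and random inertia (Arslan & Yüksel, 2017). The closest positive result is that of Ding et al. (2022), who use a quadratic penalty and split the joint improvement into the *sum* of the individual improvements and cross terms. We follow that idea, but make the split on pure actions and then average it.

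**Proof Techniques.** Coupling old and new actions comes from the analysis of TRPO (Schulman et al., 2015). Passing from a one-step gain to a gain in value is the policy improvement argument of Howard (1960). Bounding the length of a path by the change in a bounded potential is familiar from the fixed-point theorem of Caristi (1976). Convergence of policies needs an argument of its own: it can fail even for single-agent mirror descent (Li & Wei, 2026).

## 3 PRELIMINARIES

**Cooperative Markov Game.** There are $N$ agents with finite action sets $A_i$, a finite or countable state space $S$, a transition kernel $P$, a discount factor $\gamma\in[0,1)$, and a common reward with $|r|\le r_{\max}$, where $r_{\max}>0$. Joint policies $\boldsymbol\pi$ are products of stationary individual policies $\pi^i$. For bounded $V:S\to\mathbb R$, put

$$Q_V(s,\boldsymbol a)=r(s,\boldsymbol a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,\boldsymbol a)}V(s'),\qquad T^{\boldsymbol\pi}V(s)=\mathbb E_{\boldsymbol a\sim\boldsymbol\pi(\cdot|s)}Q_V(s,\boldsymbol a).$$

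The value $V^{\boldsymbol\pi}$ is the fixed point of $T^{\boldsymbol\pi}$, and $Q^{\boldsymbol\pi}=Q_{V^{\boldsymbol\pi}}$. Both take values in $[-M/2,M/2]$.

**Independent Learning with TVPO.** Agent $i$ has the critic $Q_i^{\boldsymbol\pi}(s,a_i)=\mathbb E_{a_{-i}\sim\pi^{-i}(\cdot|s)}Q^{\boldsymbol\pi}(s,a_i,a_{-i})$. Let $D_{\rm TV}(p\|q)=\frac12\|p-q\|_1$ and $\omega\ge0$. At every state, all agents simultaneously choose

$$\pi^i_{t+1}(\cdot|s)\in\arg\max_{p}\ \sum_{a_i}p(a_i)\,Q_i^{\boldsymbol\pi_t}(s,a_i)-\omega D_{\rm TV}\big(p\,\|\,\pi_t^i(\cdot|s)\big),\tag{1}$$

where $p$ ranges over distributions on $A_i$. Ties are broken arbitrarily unless we say otherwise.

**Auxiliary Value Function.** As in equations (7)–(9) of Su and Lu, $V^{\boldsymbol\pi}_{\boldsymbol\rho}$ is the fixed point of

$$\Gamma^{\boldsymbol\pi}_{\boldsymbol\rho}V(s)=\frac1N\sum_i\Big[\mathbb E_{\boldsymbol a\sim(\pi^i\times\rho^{-i})(\cdot|s)}Q_V(s,\boldsymbol a)-\omega D_{\rm TV}\big(\pi^i(\cdot|s)\,\|\,\rho^i(\cdot|s)\big)\Big].$$

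**Two Elementary Facts.**

*Comparison.* Each operator $F=T^{\boldsymbol\pi}$ or $F=\Gamma^{\boldsymbol\pi}_{\boldsymbol\rho}$ is a fixed bounded function plus $\gamma$ times an averaging operator. It is therefore monotone, and its iterates converge to its unique bounded fixed point $V_F$. Iterating $F$ shows that

$$FV\ge V\quad\Longrightarrow\quad V_F\ge FV\ge V,\tag{2}$$

and likewise with all inequalities reversed.

*Coupling.* For distributions $p,q$ on a finite set, there are random variables $a\sim p$ and $b\sim q$ with $\Pr(a\ne b)=D_{\rm TV}(p\|q)$. To construct them, put mass $\min(p,q)$ on the diagonal and pair the two remainders, whose supports are disjoint.

## 4 THE CONVERGENCE GUARANTEE OF TVPO

Theorem 4.6 of Su and Lu makes two assertions for $\omega=(N-1)M/N$.

- **Interlacing.** For all $t\ge1$, $\;V^{\boldsymbol\pi_{t+1}}_{\boldsymbol\pi_t}\ge V^{\boldsymbol\pi_t}\ge V^{\boldsymbol\pi_t}_{\boldsymbol\pi_{t-1}}\ge V^{\boldsymbol\pi_{t-1}}$.
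- **Convergence.** At every state, $V^{\boldsymbol\pi_t}\to V^*$ and $\boldsymbol\pi_t\to\boldsymbol\pi_*$, where

$$\pi_*^i(\cdot|s)\in\arg\max_p\ \mathbb E_{\boldsymbol a\sim p\times\pi_*^{-i}(\cdot|s)}Q_{V^*}(s,\boldsymbol a)-\omega D_{\rm TV}\big(p\,\|\,\pi^i_*(\cdot|s)\big).\tag{3}$$

### 4.1 THE LIMITATION OF A UNIVERSAL COEFFICIENT

| | Bob plays 0 | Bob plays 1 |
|---|---|---|
| **Alice plays 0** | $-4$ | $4$ |
| **Alice plays 1** | $4$ | $-3$ |

Table 1: A matrix game on which TVPO cycles.

Take the game in Table 1 with $\gamma=0$, so that $M=8$ and the prescribed coefficient is $\omega=4$. At $(0,0)$, each player gains $8>\omega$ by switching alone, so both switch. At $(1,1)$, each gains $7>\omega$, so both switch back. The values are $-4,-3,-4,-3,\dots$, which refutes both assertions. The same happens in general.

**Proposition 4.1.** *Let $N\ge2$, $\gamma\in[0,1)$ and $0\le\omega<h\le M$. There is a finite game, with all Q-values in an interval of length $h$, together with an initial policy and a state $s_0$, such that the maximizers in (1) at $s_0$ are always unique and each of $\boldsymbol\pi_t(\cdot|s_0)$ and $V^{\boldsymbol\pi_t}(s_0)$ alternates between two distinct values.*

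Appendix A.1 gives the construction. It does not involve the auxiliary function, so no other reading of that definition rescues the theorem.

The original argument loses a factor of $N$. Its step (41) requires the auxiliary function to carry the penalty $\omega\sum_iD_{\rm TV}$. Its step (37) follows from the update rule only for the penalty $\frac\omega N\sum_iD_{\rm TV}$. The two steps become compatible if the agents use the coefficient $(N-1)M$. But an agent's gain is at most $MD_{\rm TV}$, so for $N\ge2$ it is then always optimal not to move.

### 4.2 THE CORRECTED THEOREM

Define the **interference constant** $\kappa$ as the least nonnegative number such that

$$\sum_i\big[Q(b_i,a_{-i})-Q(\boldsymbol a)\big]\ \le\ Q(\boldsymbol b)-Q(\boldsymbol a)+\kappa\,\#\{i:a_i\ne b_i\}\tag{4}$$

for all joint actions $\boldsymbol a,\boldsymbol b$ and all functions $Q=Q^{\boldsymbol\pi}(s,\cdot)$. It measures, per deviating agent, how far the separate gains can overstate the joint gain. It vanishes when the Q-functions are additive over agents, and in particular when $N=1$.

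**Lemma 4.2.** *If all Q-values lie in an interval of length $h$, then $\kappa\le h$. In particular, $\kappa\le M$ in every game.*

**Theorem 4.3.** *Let $\{\boldsymbol\pi_t\}$ follow (1), and put $m=\max\{M-\omega,0\}$.*

*(a) If $\omega\ge\kappa$, then for all $t$ and $s$,*

$$V^{\boldsymbol\pi_{t+1}}(s)-V^{\boldsymbol\pi_t}(s)\ \ge\ (\omega-\kappa)\sum_iD_{\rm TV}\big(\pi^i_{t+1}(\cdot|s)\,\|\,\pi^i_t(\cdot|s)\big).$$

*(b) If $\omega>\kappa$, then Convergence holds, and $V^*=V^{\boldsymbol\pi_*}$.*

*(c) If $\omega\ge\kappa+\frac{N-1}{N}\gamma m$, then Interlacing holds.*

Appendices A.2 and A.3 prove these statements. The main step is to average (4) over coupled old and new actions. This turns the number of deviating agents into the sum of the total variation distances, which is the quantity that (1) penalizes.

At the boundary $\omega=\kappa$, ties matter. For instance, with one agent, constant rewards and $\omega=0$, every sequence of policies obeys (1). Call an update *lazy* if it transfers to one best action the probability of exactly those actions whose critic value is more than $\omega$ below the best.

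**Proposition 4.4.** *A lazy update always solves (1). If $S$ is finite, $\omega\ge\kappa$ and all updates are lazy, then $\{\boldsymbol\pi_t\}$ is eventually constant, so Convergence holds.*

**Corollary 4.5.**

*(i) For the original coefficient $\omega=(N-1)M/N$, Interlacing and Convergence hold in every game with $\kappa<(1-\gamma/N)\,\omega$.*

*(ii) For $\omega=(N-1)M$, Interlacing holds in every game. Convergence holds if $N\ge3$, and for every $N$ if $S$ is finite and updates are lazy.*

See Appendices A.4 and A.5 for the proofs. Part (ii) contains what the original argument gives once its missing factor is restored. It also covers the single-agent case, where both coefficients are zero.

**Remark.** The threshold $\kappa$ is sharp. Fix $N\ge2$, $\gamma$ and $h\in(0,M]$. By Proposition 4.1, Lemma 4.2 and Theorem 4.3(a), TVPO improves monotonically on all games with $\kappa\le h$ **if and only if** $\omega\ge h$. It converges on all of them if $\omega>h$, and cycles on some if $\omega<h$. The extra margin in (c) cannot simply be deleted: Appendix B gives a game with $\kappa<\omega=(N-1)M/N$ in which Interlacing fails.

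## 5 VERIFICATION IN MATRIX GAMES

For a $2\times2$ game with payoffs $x_{a_1a_2}$ and $\gamma=0$, definition (4) gives $\kappa=\frac12|x_{01}+x_{10}-x_{00}-x_{11}|$. The original coefficient is $\omega=r_{\max}$. In Table 1, $\kappa=7.5>4=\omega$.

Appendix F.4 of Su and Lu uses $(x_{00},x_{01},x_{10},x_{11})=(-4,7,6,4)$. Here $\kappa=6.5<7=\omega$, so Corollary 4.5(i) applies to every initial policy. In their run, Alice and Bob initially play action 0 with probabilities $0.55$ and $0.8$. Action 1 is better by $7.4$ for Alice and by $5.15$ for Bob, so only Alice switches. This gives

$$V^{\boldsymbol\pi_0}=1.53\ \le\ V^{\boldsymbol\pi_1}_{\boldsymbol\pi_0}=1.64\ \le\ V^{\boldsymbol\pi_1}=5.6,$$

after which neither player moves.

## 6 CONCLUSION AND LIMITATIONS

The TVPO theorem fails without a condition on the game. When the penalty exceeds the interference constant, a coupling and a telescoping sum prove improvement and convergence, and this threshold cannot be lowered.

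We have not determined the smallest margin that ensures Interlacing when $\gamma>0$. The constant $\kappa$ depends on joint Q-functions, so decentralized agents may know only an upper bound for it. Condition (3) says only that each action in use has a critic value within $\omega$ of the best, which is weak when $\omega$ is large. Finally, our results concern the exact iteration (1) and do not bear on the reported performance of the practical algorithm with adaptive coefficients.

## REFERENCES

Gürdal Arslan and Serdar Yüksel. Decentralized Q-learning for stochastic teams and games. *IEEE Transactions on Automatic Control*, 62(4):1545–1558, 2017.

Galit Ashkenazi-Golan, Domenico Mergoni Cecchelli, and Edward Plumb. Simultaneous best-response dynamics in random potential games. *arXiv:2505.10378*, 2025.

James Caristi. Fixed point theorems for mappings satisfying inwardness conditions. *Transactions of the American Mathematical Society*, 215:241–251, 1976.

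Dongsheng Ding, Chen-Yu Wei, Kaiqing Zhang, and Mihailo R. Jovanović. Independent policy gradient for large-scale Markov potential games: Sharper rates, function approximation, and game-agnostic convergence. In *ICML*, 2022.

Ronald A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

Jiechuan Jiang, Kefan Su, and Zongqing Lu. Fully decentralized cooperative multi-agent reinforcement learning: A survey. *arXiv:2401.04934*, 2024.

Jakub Grudzien Kuba, Ruiqing Chen, Muning Wen, Ying Wen, Fanglei Sun, Jun Wang, and Yaodong Yang. Trust region policy optimisation in multi-agent reinforcement learning. *arXiv:2109.11251*, 2021.

Wenye Li and Ke Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. *arXiv:2610.19853*, 2026.

John Schulman, Sergey Levine, Pieter Abbeel, Michael Jordan, and Philipp Moritz. Trust region policy optimization. In *ICML*, 2015.

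Kefan Su and Zongqing Lu. Decentralized policy optimization. *arXiv:2211.03032*, 2022.

Kefan Su and Zongqing Lu. $f$-Divergence policy optimization in fully decentralized cooperative MARL. *Transactions on Machine Learning Research*, 2025.

# APPENDICES

## A PROOFS

### A.1 Proof of Proposition 4.1

*Proof.* Give each agent the actions $\{0,1\}$ and choose $0<\varepsilon<h-\omega$. Let $x(\boldsymbol 0)=0$, $x(\boldsymbol 1)=\varepsilon$, and $x(\boldsymbol a)=h$ for every other joint action. Playing $\boldsymbol a$ at $s_0$ leads to an absorbing state $s_{\boldsymbol a}$. The reward at that step and every later step is $(1-\gamma)(x(\boldsymbol a)-M/2)$, which lies in $[-r_{\max},r_{\max}]$. Thus $Q^{\boldsymbol\pi}(s_0,\boldsymbol a)=x(\boldsymbol a)-M/2$ for every $\boldsymbol\pi$, and all Q-values lie in $[-M/2,\,h-M/2]$.

Suppose all agents play 0 at $s_0$. Since $N\ge2$, an agent who moves probability $p$ to action 1 raises its objective in (1) by $p(h-\omega)$. If all play 1, moving probability $p$ to action 0 raises it by $p(h-\varepsilon-\omega)$. In both cases the unique maximizer is $p=1$. Starting from $\boldsymbol 0$, the joint action at $s_0$ therefore alternates between $\boldsymbol 0$ and $\boldsymbol 1$, and the value alternates between $-M/2$ and $\varepsilon-M/2$. $\square$

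### A.2 Proof of Lemma 4.2

*Proof.* If $\boldsymbol a=\boldsymbol b$, both sides of (4) vanish. If they differ in $k\ge1$ coordinates, the separate gains exceed the joint gain by

$$\sum_{i:\,a_i\ne b_i}Q(b_i,a_{-i})-(k-1)Q(\boldsymbol a)-Q(\boldsymbol b).$$

This is a sum of $k$ Q-values minus a sum of $k$ Q-values, so it is at most $kh$. $\square$

### A.3 Proof of Theorem 4.3

*Proof.* Fix $t$, and write $V=V^{\boldsymbol\pi_t}$, $Q=Q^{\boldsymbol\pi_t}$ and $T=T^{\boldsymbol\pi_{t+1}}$. We work at an arbitrary state, which we omit from the notation.

Independently for each agent, draw a coupled pair $a_i\sim\pi^i_t$, $b_i\sim\pi^i_{t+1}$ with

$$\Pr(a_i\ne b_i)=d_i:=D_{\rm TV}(\pi^i_{t+1}\|\pi^i_t),$$

and put $D=\sum_id_i$. Then $\boldsymbol a\sim\boldsymbol\pi_t$, $\boldsymbol b\sim\boldsymbol\pi_{t+1}$ and $(b_i,a_{-i})\sim\pi^i_{t+1}\times\pi_t^{-i}$. Keeping the old policy is an option in (1), so

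$$e_i:=\mathbb E\,Q(b_i,a_{-i})-V-\omega d_i\ \ge\ 0.$$

Since $\mathbb E\,Q(\boldsymbol a)=V$ and $\mathbb E\,Q(\boldsymbol b)=TV$, the expectation of (4) reads

$$TV-V\ \ge\ \sum_ie_i+(\omega-\kappa)D.\tag{5}$$

**(a)** The right side of (5) is nonnegative at every state. Hence (2) gives $V^{\boldsymbol\pi_{t+1}}\ge TV\ge V+(\omega-\kappa)D$.

**(b)** The values increase and are bounded, so they converge to some $V^*$. Summing (a) over $t$ gives

$$\sum_t\sum_iD_{\rm TV}(\pi^i_{t+1}\|\pi^i_t)\le\frac{M}{\omega-\kappa}.$$

So at each state the policies form a Cauchy sequence, with a limit $\boldsymbol\pi_*$. By bounded convergence, $Q^{\boldsymbol\pi_t}\to Q_{V^*}$. For each fixed $p$, the objective in (1) is at least as large at $\pi^i_{t+1}$ as at $p$. Letting $t\to\infty$ in this inequality gives (3). Letting $t\to\infty$ in $V^{\boldsymbol\pi_t}=T^{\boldsymbol\pi_t}V^{\boldsymbol\pi_t}$ gives $V^*=V^{\boldsymbol\pi_*}$.

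**(c)** Write $\Gamma=\Gamma^{\boldsymbol\pi_{t+1}}_{\boldsymbol\pi_t}$ and $W=V^{\boldsymbol\pi_{t+1}}_{\boldsymbol\pi_t}$. As $t$ is arbitrary, it suffices to show $V\le W\le V^{\boldsymbol\pi_{t+1}}$. We have $\Gamma V-V=\frac1N\sum_ie_i\ge0$, and $\Gamma(M/2)\le M/2$ for the constant function $M/2$. So (2) gives $V\le W\le M/2$.

Let $u=\sup_s(W-V)$ and $U=Q_W-Q$, so that $0\le U\le\gamma u$. The equation $W=\Gamma W$ gives

$$W-V=\frac1N\sum_i\mathbb E\big[Q_W(b_i,a_{-i})-Q(\boldsymbol a)-\omega\mathbf 1\{a_i\ne b_i\}\big].$$

The bracket is at most $\gamma u$ when $a_i=b_i$. Otherwise it is at most $M-\omega$, because $Q_W\le M/2$ and $Q\ge-M/2$. Thus $u\le\max\{\gamma u,M-\omega\}$, which forces $u\le m$. Now

$$TW-W=(TV-\Gamma V)+\frac1N\sum_i\mathbb E\big[U(\boldsymbol b)-U(b_i,a_{-i})\big]\tag{6}$$

$$\ge(\omega-\kappa)D-\frac{\gamma m}{N}\sum_i(D-d_i)=\Big(\omega-\kappa-\frac{N-1}{N}\gamma m\Big)D\ \ge\ 0.\tag{7}$$

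Equation (6) uses $W=\Gamma W$ and $Q_W=Q+U$. In (7), the first term comes from (5) and $\Gamma V-V\le\sum_ie_i$. The second uses $0\le U\le\gamma m$ and the union bound $\Pr(a_{-i}\ne b_{-i})\le D-d_i$. By (2), $V^{\boldsymbol\pi_{t+1}}\ge W$. $\square$

The second estimate in (7) is a coupling form of Lemma 4.4 of Su and Lu, applied to the difference $U$ instead of a whole Q-function.

### A.4 Proof of Proposition 4.4

*Proof.* Fix an agent and a state. Let $q$ be the current distribution, and let $\delta(a)\ge0$ be the gap between the best critic value and that of action $a$. Write $y_+=\max\{y,0\}$. Replacing $q$ by $p$ changes the objective in (1) by

$$\sum_a(q(a)-p(a))\,\delta(a)-\omega\sum_a(q(a)-p(a))_+\ \le\ \sum_aq(a)\,(\delta(a)-\omega)_+.$$

A lazy update attains this bound, so it solves (1). Moreover, its surplus $e_i$ is positive whenever it changes $q$. By (5) and (2), every change of the joint policy then strictly increases $\sum_sV^{\boldsymbol\pi_t}(s)$.

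Each $\pi^i_t(\cdot|s)$ is the image of $\pi^i_0(\cdot|s)$ under a map $A_i\to A_i$. Hence only finitely many joint policies can occur, and the sequence is eventually constant. From then on, (1) is (3). $\square$

### A.5 Proof of Corollary 4.5

*Proof.* In (i), $m=M/N$, so $\frac{N-1}N\gamma m=\gamma\omega/N$ and Theorem 4.3(b) and (c) apply.

In (ii), either $N=1$ and $\omega=\kappa=0$, or $\omega\ge M\ge\kappa$ and $m=0$. In both cases the hypothesis of Theorem 4.3(c) holds. For $N\ge3$ we have $\omega>M\ge\kappa$, so (b) applies. The statement about lazy updates is Proposition 4.4. $\square$

## B INTERLACING NEEDS A MARGIN

Let $N\ge3$, $\gamma>0$ and $\omega=(N-1)M/N$, and let $\varepsilon>0$ be small. Shift all rewards by $r_{\max}$, so that values lie in $[0,M]$. This changes neither the updates nor the comparisons. To *stop with payoff $x$* means to receive $(1-\gamma)x$ now and, in an absorbing state, at every later step. Actions are binary, and there are two non-absorbing states.

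- At $s_1$, the game stops with payoff $Ma_1$.
- At $s_0$, only $(a_1,a_2)$ matters. The pair $(0,0)$ earns $0$ and leads to $s_1$. The pairs $(0,1)$ and $(1,0)$ stop with payoff $\omega+\varepsilon$. The pair $(1,1)$ stops with payoff $4\varepsilon$.

The separate and joint gains in (4) can differ only at $s_0$, when agents 1 and 2 both deviate. The difference is then $\pm(2(\omega-\varepsilon)-z)$, where $z=\gamma V^{\boldsymbol\pi}(s_1)$. Since $0\le z\le M\le2(\omega-\varepsilon)$, we get $\kappa\le\omega-\varepsilon<\omega$.

Let $\boldsymbol\pi_0$ play 0 everywhere. In the first update, agent 1 switches at $s_1$, agents 1 and 2 switch at $s_0$, and nothing else changes. For $W=V^{\boldsymbol\pi_1}_{\boldsymbol\pi_0}$,

$$W(s_1)=\frac{M-\omega}{N}=\frac M{N^2},\qquad W(s_0)=\frac{2\varepsilon}N+\frac{(N-2)\gamma M}{N^3},\qquad V^{\boldsymbol\pi_1}(s_0)=4\varepsilon.$$

For small $\varepsilon$ we have $W(s_0)>V^{\boldsymbol\pi_1}(s_0)$. So Interlacing fails, although the values improve and the policies converge by Theorem 4.3(a) and (b).
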